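# Immediate Exploration in Linear Quadratic Adaptive Control with a Random Horizon: an exact optimality criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a known horizon, experiment design models of the regret in linear quadratic adaptive control recommend spending all the excitation at the start. We ask when this remains optimal, among all causal controllers, if only the law of the horizon is known. We consider single-input systems with measured states, Gaussian noise and unknown state matrices. Controllers are compared through the leading $\sqrt T$ term of their worst-case regret near a nominal model with nonzero state matrix, $T$ being the mean horizon. We prove that exploring immediately and then committing is optimal if and only if a $2\times2$ differential linear matrix inequality is feasible. This inequality depends on the law of the horizon and not on the system. It is feasible whenever the longest possible horizon is at most $e/(e-1)\approx1.58$ times the shortest, and this number cannot be increased. It is infeasible for discounted costs, although the scalar design model recommends immediate exploration in that case.

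*Key words:* Regret minimization, adaptive control, linear quadratic regulator, experiment design, random horizon, discounted cost

## 1 Introduction

An adaptive linear quadratic (LQ) controller learns the state matrices from the signals that it regulates. A fixed feedback gain only reveals the closed-loop matrix, so the controller must depart from it in order to learn, and every departure has a cost. The regret measures the total loss with respect to a controller which knows the system.

When both state matrices are unknown, the best growth rate of the regret is $\sqrt T$ [1,10,14,17]. The structured models which allow a logarithmic rate are characterized in [12], and exact asymptotics for a decaying excitation are given in [15].

A second line of work optimizes the excitation for a given horizon, using a model of the regret built from the Fisher information matrix [5,7,16]. In this framework, Colin, Hjalmarsson and Bombois [4] divide the horizon into intervals and prove that only the first one should be excited. Gradina [8] proves that such an *immediate* exploration is optimal among all policies in a scalar static model where only randomized probes are informative.

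These results on immediate exploration assume that the horizon is known. Yet a production campaign has an uncertain length, and a discounted cost amounts to a geometric horizon. Unknown horizons have been studied in online learning [13], and the discount sequences for which a one-armed bandit is a stopping problem are known [3]. To our knowledge, the corresponding question has not been asked for the theorem of [4]: *for which laws of the horizon is it still optimal to explore only at the start?*

The design model suggests an answer, given in Section 4: the horizon should be new better than used in expectation (NBUE). This answer is wrong for the actual control problem. A late excitation changes the estimate, and hence the gain. Comparing the closed loop before and after this change gives new information on the input matrix, which changes the gain again. The design model counts only the first link of this chain.

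In Section 5, we give the exact criterion (Theorem 1), for the first-order local minimax problem defined in Section 3. It is a linear matrix inequality (LMI) in one scalar function of time. If the LMI is feasible, no causal controller improves on immediate exploration. Otherwise, the scheme of Section 6 does, by a factor which depends only on the law of the horizon. Section 7 gives examples.

Three ingredients of the proofs are borrowed. The derivative of the gain along the unidentified directions, and the regression of the inputs on the states, come from [14]. Bayesian lower bounds for LQ regret are used in [17]. The dispersion of past actions serves as a measure of information in dynamic pricing [11]. The main new tools are a weighted integral inequality (Lemma 2) and the evaluation of the whole chain of gain changes (Appendix C).

## 2 Notations

*Vectors and matrices:* $|\cdot|$ is the Euclidean or Frobenius norm. We write $|x|_X^2=x^\top Xx$ for a column $x$ and $|k|_X^2=kXk^\top$ for a row $k$. The canonical basis of $\mathbb R^n$ is $\mathsf e_1,\dots,\mathsf e_n$.

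*Probability:* $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

*Time and constants:* $t$ is the discrete time, while $s$ and $\sigma$ denote time divided by $T$. Constants $C$ do not depend on $T$ or on the unknown parameter.

## 3 Context and problem statement

### 3.1 System and regret

Consider the system with $n$ measured states and one input
$$x_{t+1}=Ax_t+Bu_t+e_t,\qquad x_1=0, \tag{1}$$
where the $e_t$ are independent $\mathcal N(0,I)$ vectors. Any known positive definite covariance reduces to this case by a change of basis. All entries of $\theta=(A\ B)$ are unknown. The stage cost is $J_t=|x_t|_Q^2+Ru_t^2$, with $Q\succ0$ and $R>0$.

Let $P(\theta)$ be the Riccati solution and $K(\theta)$ the LQ gain. Set $L(\theta)=A-BK(\theta)$ and $\beta(\theta)=R+B^\top P(\theta)B$. Omitting the argument $\theta$, we have
$$P=Q+K^\top RK+L^\top PL,\qquad RK=B^\top PL. \tag{2}$$

**Assumption 1.** A controllable nominal model $\theta_0=(A_0\ B_0)$ with $A_0\neq0$ is known, and $\theta$ belongs to $\mathcal B_T=\{\theta:|\theta-\theta_0|\le T^{-1/5}\}$.

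The radius is much larger than the accuracy $T^{-1/4}$ reached during the experiment. From now on, $P$, $L$ and $\beta$ without argument are evaluated at $\theta_0$, and $K_0=K(\theta_0)$. Define
$$\Sigma=L\Sigma L^\top+I,\qquad \gamma^2=\operatorname{tr}(PL\Sigma L^\top P),\qquad G=\beta^{-1}PL,\qquad \Lambda=\gamma\sqrt T/\beta .$$
By (2), $L=0$ would imply $A_0=0$. Hence $\gamma>0$.

**Assumption 2.** The horizon is $H=\lceil T\tau\rceil$, where $\tau>0$ has mean one and is independent of everything else. The controller knows $T$ and the law of $\tau$.

We will use the two functions
$$S(s)=\mathbb P(\tau>s),\qquad M(s)=\mathbb E[\tau\mathbf 1_{\tau>s}].$$
Since $\mathbb E\tau=1$, we have $M\ge S$.

A policy is any causal, possibly randomized, control law. Let $r(h,\theta)$ be its expected cost over $h$ steps minus that of $u_t=-K(\theta)x_t$. Its regret is $r_T(\theta)=\mathbb E\,r(H,\theta)$, so step $t$ has weight $S((t-1)/T)$. An exponential $\tau$ gives the discount factor $e^{-1/T}$. The *regret constant* of a family of policies indexed by $T$ is
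$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal B_T}\frac{r_T(\theta)}{\gamma\sqrt T}. \tag{3}$$

### 3.2 Two standard facts

Let $w_t=u_t+K(\theta)x_t$ and $y_0=(K_0\ \ 1)^\top$. Let $K'$ be the derivative of the smooth map $\theta\mapsto K(\theta)$ at $\theta_0$.

**Lemma 1.** (i) There are $\varrho\in(0,1)$ and $C$ such that, for all $\theta$ near $\theta_0$, all policies and all $h$,
$$\beta(\theta)\sum_{t\le h}(1-\varrho^{h-t})\,\mathbb Ew_t^2-C\ \le\ r(h,\theta)\ \le\ \beta(\theta)\sum_{t\le h}\mathbb Ew_t^2+C .$$
(ii) For every $\xi\in\mathbb R^n$, $K'[\xi y_0^\top]=\xi^\top G$.

PROOF. See Appendix A. ■

Part (i) is the time-domain counterpart of [4, Theorem 1]. Part (ii) concerns the directions $\xi y_0^\top$, which are invisible under the gain $K_0$.

## 4 Immediate exploration

### 4.1 Its regret

We call a family *immediate* if, for some deterministic $N_T=o(T)$, it applies $u_t=-kx_t$ for all $t>N_T$, with a gain $k$ computed from the first $N_T$ transitions. The first $N_T$ inputs are arbitrary.

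**Proposition 1.** Under Assumptions 1 and 2, the smallest regret constant of an immediate family is $2$, whatever the law of $\tau$.

PROOF. See Appendix B for the lower bound and Appendix C for a family which attains it. ■

### 4.2 What the design model predicts

Take the model of [4], keep only the directions $\xi y_0^\top$, and weight each interval by the probability of reaching it. A unit of excitation energy costs $\beta$. An accumulated energy $\Lambda I(s)$ leaves an exploitation cost $\gamma^2/(\beta\Lambda I(s))$ per step. In units of $\gamma\sqrt T$, this gives the scalar model
$$\int_{[0,\infty)}S\,dI+\int_0^\infty\frac{S(s)}{I(s)}\,ds, \tag{4}$$
to be minimized over nondecreasing $I$ with $I(0^-)=0$. Immediate exploration corresponds to $I\equiv1$, with value $2$.

**Proposition 2.** The function $I\equiv1$ minimizes (4) if and only if $\tau$ is NBUE [2], that is,
$$\int_s^\infty S(\sigma)\,d\sigma\le S(s)\qquad\text{for all }s\ge0. \tag{5}$$

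PROOF. Since $1/I\ge2-I$, (4) is at least $2+\int\big(S(s)-\int_s^\infty S\big)dI(s)$. This is at least $2$ under (5). If (5) fails at $s$, then $I=1+\epsilon\mathbf 1_{[s,\infty)}$ gives $2+\epsilon S(s)-\frac{\epsilon}{1+\epsilon}\int_s^\infty S$, which is below $2$ for small $\epsilon$. ■

## 5 Theoretical results

A *response profile* is a bounded measurable function $\kappa:(0,\infty)\to[0,\infty)$ with bounded support. For $s>0$, define
$$\phi(\sigma)=\exp\int_s^\sigma\Big(\kappa(x)^2-\frac{2\kappa(x)}{x}\Big)dx,\qquad V_\kappa(s)=\int_s^\infty\phi(\sigma)\Big(\frac{2\kappa(\sigma)M(\sigma)}{\sigma}-\kappa(\sigma)^2S(\sigma)\Big)d\sigma. \tag{6}$$

These quantities describe a small additional excitation at time $s$, whose unit price is $S(s)$. Afterwards, the controller moves its gain away from the average of its past gains, by $\kappa$ times the distance between this average and its current estimate. Certainty equivalence corresponds to $\kappa=1$. Appendix C shows that $V_\kappa(s)$ is the unit value of the excitation when all the ensuing gain changes are exploited.

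**Theorem 1** (Optimality criterion for immediate exploration)**.** Under Assumptions 1 and 2, the following statements are equivalent.

(a) No family of policies has a regret constant smaller than $2$.

(b) There is a nonincreasing right-continuous function $\Omega$ on $(0,\infty)$, with $0\le\Omega\le S$, such that for almost every $s$
$$\begin{pmatrix}-\Omega'(s)&\dfrac{M(s)-\Omega(s)}{s}\\[2mm] \dfrac{M(s)-\Omega(s)}{s}&S(s)-\Omega(s)\end{pmatrix}\succeq0. \tag{7}$$

(c) $V_\kappa(s)\le S(s)$ for every $s>0$ and every response profile $\kappa$.

If they fail, Algorithm 1 can be tuned to have a regret constant at most $2-\epsilon_0$, where $\epsilon_0>0$ depends only on the law of $\tau$.

PROOF. Appendix B proves (b)⇒(a). Appendix C proves that the failure of (c) implies the last statement, which gives (a)⇒(c). Appendix D proves (c)⇒(b). ■

When (a) holds, we say that immediate exploration is optimal. Conditions (b) and (c) do not involve $\theta_0$, $Q$, $R$ or $n$. For a known horizon, $\Omega=S$ satisfies (7), because the matrix vanishes almost everywhere.

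**Remark 1.** Statement (a) covers every policy, including those which keep updating their gain as in [4]. Only Proposition 1 is restricted to policies which freeze it.

**Corollary 1** (Necessary conditions)**.** If immediate exploration is optimal, then $\tau$ is NBUE and $\mathbb E[1/\tau]\le5/4$. In particular, it is not optimal for a discounted cost.

**Corollary 2** (Horizons known within a factor)**.** Suppose that $0<\underline\tau\le\tau\le\overline\tau$ almost surely. Immediate exploration is optimal if
$$1/\overline\tau+e^{-1/\underline\tau}\ge1. \tag{8}$$
If $\tau$ takes exactly the two values $\underline\tau<1<\overline\tau$, then (8) is also necessary. Condition (8) holds whenever $\overline\tau/\underline\tau\le e/(e-1)$. For every larger ratio, it fails for some two-point law.

PROOF. See Appendix D for both corollaries. ■

## 6 A scheme which improves on immediate exploration

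A *burst of energy* $E$ consists of $N=\lceil T^{2/3}\rceil$ consecutive steps during which $v_t=\pm\sqrt{E/N}$, with independent fair signs, is added to the input. Least-squares estimates are set to zero when their Gram matrix is singular. The map $\operatorname{sat}$ is the radial projection onto $\{k:|k|_\Sigma^2\le\Lambda/T\}$.

**Algorithm 1**

*Require:* a grid $0<s_0<\dots<s_m$, numbers $\kappa_1,\dots,\kappa_m\ge0$, and $\epsilon\in(0,1)$.

Set $s_{-1}=0$, $s_{m+1}=\infty$, $\kappa_{m+1}=0$, $\Delta_j=s_j-s_{j-1}$ and $h_j=s_{j-1}\Delta_j/s_j$. Interval $j$ consists of the times $\lceil Ts_{j-1}\rceil<t\le\lceil Ts_j\rceil$ which are not in a burst.

- **Step 1.** Apply the gain $K_0$ with a burst of energy $\Lambda$, and compute the least-squares estimate $\hat\theta=(\hat A\ \hat B)$. Let $k_0$ be the LQ gain of the projection of $\hat\theta$ onto $\{|\theta-\theta_0|\le2T^{-1/5}\}$.
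- **Step 2.** Apply $k_0$ during interval $0$. Regress $x_{t+1}$ on $x_t$ over this interval to get $\hat L_0$. Set $\bar A_0=\hat A_0=\hat L_0+\hat Bk_0$ and $\bar k_0=k_0$.
- **Step 3.** Apply $k_0$ with a burst of energy $\epsilon\Lambda$. Let $\hat B'$ be the least-squares estimate of $B$ from this burst alone. Set $\hat k_0=k_0+\epsilon(\hat B'-\hat B)^\top G$.
- **Step 4.** For $j=1,\dots,m+1$, apply during interval $j$ the gain
$$k_j=\bar k_{j-1}+\operatorname{sat}\big(\kappa_j(\hat k_{j-1}-\bar k_{j-1})\big).$$
If $j\le m$, compute $\hat A_j=\hat L_j+\hat Bk_j$ as in Step 2, and set
$$\hat k_j=\hat k_{j-1}-\frac{h_jT}{\Lambda}(k_j-\bar k_{j-1})\,\Sigma\,(\hat A_j-\bar A_{j-1})^\top G. \tag{9}$$
Here $\bar k_j$ and $\bar A_j$ are the averages of $k_i$ and $\hat A_i$ over $0\le i\le j$, with weights $\Delta_i/s_j$.

The update (9) uses no external excitation. If $\hat B$ is wrong, two intervals with different gains give different estimates of $A$, and (9) turns this discrepancy into a correction of the gain.

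Applying Step 1 and then keeping $k_0$ forever defines the immediate family used for Proposition 1.

## 7 Examples

Table 1 compares the scalar model with the exact criterion. All its entries follow from Proposition 2 and the two corollaries.

| Law of $\tau$ (mean one) | Immediate exploration optimal in model (4) | Immediate exploration optimal for system (1) |
|---|---|---|
| Any law with $\overline\tau/\underline\tau\le e/(e-1)$ | yes | yes |
| Two values, $0.5$ and $1.15$ | yes | yes |
| Two values, $0.9$ and $1.6$ | yes | no |
| Uniform on $(0,2)$ | yes | no |
| Exponential (discounted cost) | yes | no |

*Table 1. Optimality of immediate exploration.*

The discounted case shows the mechanism. Here $S(s)=e^{-s}$ and $M(s)=(1+s)e^{-s}$. In model (4), a small late excitation has a value $\int_s^\infty S=e^{-s}$, which equals its price. Now take $\kappa=\mathbf 1_{[s,s']}$ in (6), so that $\phi(\sigma)=e^{\sigma-s}s^2/\sigma^2$ on $[s,s']$. Then
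$$\lim_{s'\to\infty}V_\kappa(s)=(1+s)e^{-s}.$$
The gain changes multiply the value by $1+s$. A small second burst is therefore profitable at every time $s>0$.

## 8 Conclusion and future directions

We characterized the laws of the horizon for which immediate exploration has the optimal regret constant. The criterion is the same for all the systems considered, and it is strictly more demanding than the one given by the scalar design model. Immediate exploration survives an uncertainty on the horizon of a factor $e/(e-1)$, but it does not survive discounting.

The results are local and asymptotic. When the criterion fails, we prove a strict improvement by a perturbation argument, but we do not determine the optimal constant, and the improvement may be small. Finding this constant, already for discounted costs, is a natural next step. Multiple inputs and noisy measurements are also left open.

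## A Proof of Lemma 1

(i) In this part, $P$ and $\beta$ are evaluated at $\theta$. We may assume that $r(h,\theta)$ is finite, since otherwise $\sum_{t\le h}\mathbb Ew_t^2$ is infinite too. By (2),
$$\mathbb EJ_t=\beta\,\mathbb Ew_t^2+\operatorname{tr}P+\mathbb E|x_t|_P^2-\mathbb E|x_{t+1}|_P^2. \tag{A.1}$$
The cost of the ideal controller over $h$ steps therefore lies between $h\operatorname{tr}P-C$ and $h\operatorname{tr}P$. Summing (A.1) gives the upper bound.

Choose $\varrho$ such that $Q\succeq(1-\varrho)P$ near $\theta_0$, and let $\ell_t=1-\varrho^{h-t}$. Apply (A.1) to $\ell_tJ_t$, and apply $J_t\ge(1-\varrho)|x_t|_P^2$ to $(1-\ell_t)J_t$. This gives
$$\mathbb EJ_t\ge\ell_t(\beta\,\mathbb Ew_t^2+\operatorname{tr}P)+\ell_{t-1}\mathbb E|x_t|_P^2-\ell_t\mathbb E|x_{t+1}|_P^2 .$$
The last two terms telescope to zero, and $\sum_t(1-\ell_t)\le1/(1-\varrho)$. The lower bound follows.

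(ii) Along $\dot A=\xi K_0$ and $\dot B=\xi$, we have $\dot L=-B_0\dot K$. Differentiating the first equation of (2) and using the second gives $\dot P=L^\top\dot PL$, so $\dot P=0$. Differentiating the second then gives $\beta\dot K=\xi^\top PL$. ■

## B Proof of the lower bounds

### B.1 Preliminaries

**Lemma 2.** Assume (b). Then $\omega=-d\Omega$ is a probability measure on $(0,\infty)$, and there is a real Borel function $\lambda$ with the following property. Let $\alpha:(0,\infty)\to\mathbb R^n$ be a step function with bounded support, and let $\bar\alpha(s)=s^{-1}\int_0^s\alpha$ and $d=\alpha-\bar\alpha$. Then
$$\int_0^\infty S|\alpha|^2\,ds\ \ge\ \int\Big(\int_0^s|d|^2+|\bar\alpha(s)+\lambda(s)d(s)|^2\Big)\,\omega(ds). \tag{B.1}$$

PROOF. Test (7) with the vector $(1,-1/s)$ and use $M\ge S$. This gives $-\Omega'\ge(S-\Omega)/s^2$. Since $-\Omega'$ is integrable, $\Omega(0^+)=S(0^+)=1$. Also $\Omega(\infty)=0$, so $\omega$ is a probability measure.

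Almost everywhere,
$$(s|\bar\alpha|^2)'=|\alpha|^2-|d|^2,\qquad(|\bar\alpha|^2)'=2\langle\bar\alpha,d\rangle/s. \tag{B.2}$$
The first identity gives $\int S|\alpha|^2=\int S|d|^2+\mathbb E[\tau|\bar\alpha(\tau)|^2]$. Both $M$ and $\Omega$ are tail functions of probability measures, and $\bar\alpha$ is constant near $0$. The second identity therefore gives
$$\mathbb E[\tau|\bar\alpha(\tau)|^2]=\int|\bar\alpha|^2\,d\omega+\int_0^\infty\frac{2(M-\Omega)}{s}\langle\bar\alpha,d\rangle\,ds .$$
Moreover, $\int\Omega|d|^2=\int\big(\int_0^s|d|^2\big)\omega(ds)$. Let $\omega_{\rm sing}$ be the singular part of $\omega$. We obtain
$$\int S|\alpha|^2-\int\Big(\int_0^s|d|^2\Big)\omega(ds)=\int\Big(-\Omega'|\bar\alpha|^2+\frac{2(M-\Omega)}s\langle\bar\alpha,d\rangle+(S-\Omega)|d|^2\Big)ds+\int|\bar\alpha|^2d\omega_{\rm sing}.$$

Set $\lambda=(M-\Omega)/(-s\Omega')$ where $\Omega'<0$, except on a null set carrying $\omega_{\rm sing}$, and set $\lambda=0$ elsewhere. By (7) and completion of the square, the first integrand on the right is almost everywhere at least $-\Omega'|\bar\alpha+\lambda d|^2$. This proves (B.1). ■

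### B.2 Proof of (b)⇒(a) and of the lower bound in Proposition 1

The outline is as follows.

- *Part 1* reduces the regret to sums over finitely many intervals.
- *Part 2* represents the policy by one gain per interval.
- *Part 3* gives an estimation bound.
- *Part 4* combines this bound with Lemma 2.
- *Part 5* treats immediate families, without assuming (b).

Fix a family with finite regret constant and a small $\eta>0$. All statements hold for $T$ large enough. The symbol $o_\eta(1)$ denotes a quantity which is independent of $T$ and tends to zero with $\eta$.

**Part 1.** Choose a grid $0=s_0<s_1<\dots<s_m$, with $m\ge2$, such that

- $\mathbb P(\tau>s_m)\le\eta\le\mathbb P(\tau\ge s_m)$;
- $s_1\le\eta^2$ and $S(s_1)\ge1-\eta$;
- $s_j\le(1+\eta)s_{j-1}$ for $j\ge2$;
- when (b) is assumed, $\omega((s_{j-1},s_j))\le\eta^2$ for all $j$.

The last condition is met by placing the large atoms of $\omega$ on the grid. Set $\Delta_j=s_j-s_{j-1}$, $S_j=S(s_{j-1})\ge\eta$ and $T'=T/(1+2\eta)$. Define
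$$\mathcal T_j=\{t:T's_{j-1}<t\le T's_j\},\qquad U_j=\sum_{t\in\mathcal T_j}w_t^2 .$$
For $t\in\mathcal T_j$, the choice of the grid gives $\mathbb P(H\ge t+\sqrt T)\ge(1-\eta)S_j$. Averaging Lemma 1(i) over $H$, we get
$$r_T(\theta)\ge(1-2\eta)\,\beta\sum_jS_j\,\mathbb E_\theta U_j-C\qquad\text{for }\theta\in\mathcal B_T. \tag{B.3}$$
In particular, $\mathbb E_\theta\sum_jU_j=O(\sqrt T)$ uniformly on $\mathcal B_T$.

**Part 2.** Let $X_j=\sum_{\mathcal T_j}x_tx_t^\top$. Let $k_j$ be the least-norm minimizer of $\sum_{\mathcal T_j}(u_t+kx_t)^2$, and let $\rho_j$ be the minimum. For every row $k$,
$$\sum_{t\in\mathcal T_j}(u_t+kx_t)^2=\rho_j+|k-k_j|_{X_j}^2. \tag{B.4}$$

Give the entries of $\theta-\theta_0$ independent $\mathcal N(0,1/(\eta\sqrt T))$ priors. Let $\mathcal G$ be the event that $\theta\in\mathcal B_T$ and, for all $j$,
$$(1-\eta)\Delta_jT'\Sigma\preceq X_j\preceq(1+\eta)\Delta_jT'\Sigma,\qquad|k_j-K_0|\le\eta .$$

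We claim that $\mathbb P(\mathcal G)\to1$. First, the prior mass of $\mathcal B_T$ tends to one. For $\theta\in\mathcal B_T$, let $\tilde x$ be the ideal state driven by the same noise. The difference $x-\tilde x$ is the output of a uniformly stable filter with input $w$, so its expected energy up to time $T's_m$ is $O(\sqrt T)$. The law of large numbers for $\tilde x$ then gives $X_j/(\Delta_jT')\to\Sigma$ in probability, uniformly in $\theta$. Finally, (B.4) gives $|k_j-K(\theta)|_{X_j}^2\le U_j$, so $k_j\to K_0$ in probability. This proves the claim.

Define
$$\alpha_j=\sqrt{T'}\,\Sigma^{1/2}(k_j-K(\theta))^\top,\qquad\tilde U_j=\rho_j+\Delta_j|\alpha_j|^2 .$$
On $\mathcal G$, (B.4) gives $U_j\ge(1-\eta)\tilde U_j$. Integrating (B.3) over the prior restricted to $\mathcal B_T$ yields
$$\sup_{\mathcal B_T}r_T\ge(1-3\eta)\,\beta\;\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jS_j\tilde U_j\Big]-C. \tag{B.5}$$

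**Part 3.** Let $z_t=(x_t^\top\ u_t)^\top$ and $Z_j=\sum_{t\le T's_j}z_tz_t^\top$. Let $\mathcal F_j$ be generated by these transitions and by the randomization of the policy. Let $\hat k$ and $y$ be $\mathcal F_j$-measurable, with $|y-y_0|\le\eta$ on $\mathcal G$. We show that, uniformly in $\hat k$ and $y$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(y^\top Z_jy+T'|\hat k-K(\theta)|_\Sigma^2\big)\Big]\ge(1-o_\eta(1))\,2\Lambda. \tag{B.6}$$

The policy contributes no factor depending on $\theta$ to the likelihood. Given $\mathcal F_j$, the rows of $\theta$ are therefore independent and Gaussian, with covariance
$$(Z_j+\eta\sqrt T I)^{-1}\succeq\frac{yy^\top}{y^\top Z_jy+\eta\sqrt T|y|^2}.$$
Define $W\succeq0$ by $y^\top Wy=\sum_i|K'[\mathsf e_iy^\top]|_\Sigma^2$. Lemma 1(ii) gives $y_0^\top Wy_0=\gamma^2/\beta^2$. With $Y=|\hat k-K_0-K'[\theta-\theta_0]|_\Sigma^2$, we get
$$\mathbb E[Y\mid\mathcal F_j]\ge\frac{y^\top Wy}{y^\top Z_jy+\eta\sqrt T|y|^2}.$$

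Conditionally, $Y$ is a sum of squares of Gaussian variables, so $\mathbb E[Y^2|\mathcal F_j]\le3\,\mathbb E[Y|\mathcal F_j]^2$. Consider the event $\{\mathbb P(\mathcal G^c|\mathcal F_j)\le\eta^2/3\}$, whose probability tends to one. On it, $|y-y_0|\le\eta$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[\mathbf 1_{\mathcal G}Y|\mathcal F_j]\ge(1-\eta)\,\mathbb E[Y|\mathcal F_j].$$
On $\mathcal G$, Taylor's formula gives $|\hat k-K(\theta)|_\Sigma^2\ge(1-\eta)Y-CT^{-4/5}/\eta$. On the event considered, the conditional version of the left side of (B.6) is thus at least
$$(1-\eta)^2\Big(y^\top Z_jy+\frac{T'y^\top Wy}{y^\top Z_jy+\eta\sqrt T|y|^2}\Big)-\frac{CT^{1/5}}\eta .$$
The expression in large parentheses is at least $2\sqrt{T'y^\top Wy}-\eta\sqrt T|y|^2$. This proves (B.6).

**Part 4.** Assume (b). Let $\alpha=\alpha_j$ on $(s_{j-1},s_j]$ and $\alpha=0$ after $s_m$. Let $j(s)$ be the index of the cell containing $s$. With the notation of Lemma 2, define
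$$\mathcal J_j=\sum_{i\le j}\rho_i+\int_0^{s_j}|d|^2,\qquad\varepsilon(s)=\bar\alpha(s)+\lambda(s)d(s).$$
We have $S_j\ge S$ on cell $j$, and $S_j\ge\omega((s_{j-1},\infty))$. Lemma 2 therefore gives
$$\sum_jS_j\tilde U_j\ge\int_{(0,s_m]}\Big(\mathcal J_{j(s)}-\int_s^{s_{j(s)}}|d|^2+|\varepsilon(s)|^2\Big)\omega(ds).$$
The subtracted term vanishes at the grid points. By (B.2), its total contribution is at most
$$\eta^2\int_0^{s_m}|d|^2\le\eta^2\sum_j\tilde U_j\le\eta\sum_jS_j\tilde U_j .$$
Hence
$$(1+\eta)\sum_jS_j\tilde U_j\ge\int_{(0,s_m]}\big(\mathcal J_{j(s)}+|\varepsilon(s)|^2\big)\,\omega(ds). \tag{B.7}$$

The vector $\varepsilon(s)$ is a combination of $\alpha_1,\dots,\alpha_{j(s)}$ with deterministic coefficients summing to one. So $|\varepsilon(s)|^2=T'|\hat k(s)-K(\theta)|_\Sigma^2$ for some $\mathcal F_{j(s)}$-measurable $\hat k(s)$.

Next, let $\bar k_j=s_j^{-1}\sum_{i\le j}\Delta_ik_i$ and $y_j=(\bar k_j\ \ 1)^\top$. On $\mathcal G$, we have $|y_j-y_0|\le\eta$, and (B.4) and (B.2) give
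$$y_j^\top Z_jy_j\le\sum_{i\le j}\rho_i+(1+\eta)\sum_{i\le j}\Delta_i|\alpha_i-\bar\alpha(s_j)|^2\le(1+\eta)\mathcal J_j .$$
We can therefore apply (B.6) to the integrand of (B.7) at each $s$. Since $\omega((0,s_m])\ge1-S(s_m)\ge1-\eta$, (B.5) gives
$$\sup_{\mathcal B_T}r_T\ge(1-o_\eta(1))\,2\gamma\sqrt T .$$
Letting $\eta\to0$ proves (a).

**Part 5.** For an immediate family with final gain $k$, we have $k_j=k$ on $\mathcal G$ for all $j\ge2$. Thus, on $\mathcal G$,
$$\sum_jS_j\tilde U_j\ge\tilde U_1+|\alpha_2|^2\int_{s_1}^{s_m}S=\tilde U_1+(1-o_\eta(1))|\alpha_2|^2 .$$
Take $y=(k\ \ 1)^\top$, which is $\mathcal F_1$-measurable. By (B.4) and $s_1\le\eta^2$,
$$y^\top Z_1y\le(1+\eta)(\rho_1+s_1|\alpha_1-\alpha_2|^2)\le(1+\eta)^2(\tilde U_1+\eta|\alpha_2|^2).$$
Hence $\sum_jS_j\tilde U_j\ge(1-o_\eta(1))\big(y^\top Z_1y+T'|k-K(\theta)|_\Sigma^2\big)$ on $\mathcal G$. By (B.5) and (B.6), the regret constant is at least $2$. ■

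## C Proof of the upper bounds

We use the notation of Algorithm 1. Parts 1–3 compute its regret constant with fixed tuning, as $T\to\infty$. Part 4 expands this constant in $\epsilon$, and Part 5 refines the grid. All estimates are uniform in $\theta\in\mathcal B_T$.

**Part 1.** By projection and saturation, all closed-loop matrices are within $CT^{-1/5}$ of $L$. For large $T$, they are contractions for the norm $|\cdot|_P$ with a common factor, so $\sup_t\|x_t\|_p\le C$ for each $p$.

Let $x_{t+1}^0=Lx_t^0+e_t$ with $x_1^0=0$. Since $|v_t|\le CT^{-1/12}$,
$$\sup_t\|x_t-x_t^0\|_p\le CT^{-1/12}. \tag{C.1}$$
On a burst or a bounded interval of length $\ell$, we deduce that $\ell^{-1}\sum x_tx_t^\top=\Sigma+O(T^{-1/12})$ in $L^p$. Burkholder's inequality [9] gives, also in $L^p$,
$$\sum e_tx_t^\top=O(\sqrt\ell),\qquad\sum e_t(x_t-x_t^0)^\top=O(\sqrt\ell\,T^{-1/12}).$$
On a burst, it also shows that $\sum x_tv_t$ and $\sum e_tv_t$ are $O(\sqrt\Lambda)$.

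Define, for $0\le j\le m$,
$$g=\frac1{\sqrt\Lambda}\sum_{\text{burst }1}e_tv_t,\qquad g'=\frac1{\sqrt{\epsilon\Lambda}}\sum_{\text{burst }2}e_tv_t,\qquad\Xi_j=\frac1{\sqrt{\Delta_jT}}\sum_{\text{interval }j}e_t(x_t^0)^\top\Sigma^{-1/2}.$$
These statistics do not depend on $\theta$. They are martingale sums over disjoint blocks, with normalized conditional covariances converging to the identity and with summands of bounded fourth moments. By the martingale central limit theorem [9], they converge jointly to independent standard Gaussian arrays.

**Part 2.** In a burst, least squares amounts to regressing $x_{t+1}$ on $(x_t,v_t)$. After dividing the regressors by $\sqrt N$ and by the square root of the energy, the Gram matrix is $\operatorname{diag}(\Sigma,1)+O(T^{-1/12})$ in every $L^p$. Outside an event whose probability decays faster than any power of $T$, we therefore have, in $L^p$,
$$\hat B-B=\Lambda^{-1/2}g+O(T^{-1/3}),\qquad\hat\theta-\theta=(\hat B-B)y_0^\top+O(T^{-1/3}).$$
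The projection in Step 1 is inactive outside such an event. Lemma 1(ii) gives
$$k_0-K(\theta)=\Lambda^{-1/2}g^\top G+o(T^{-1/4})\qquad\text{in }L^4. \tag{C.2}$$
Likewise, in probability,
$$\hat B'-B=(\epsilon\Lambda)^{-1/2}g'+o(T^{-1/4}),$$
$$\hat A_j=A+(\hat B-B)k_j+(\Delta_jT)^{-1/2}\Xi_j\Sigma^{-1/2}+o(T^{-1/2}).$$
Consequently,
$$\hat A_j-\bar A_{j-1}=(\hat B-B)(k_j-\bar k_{j-1})+(h_jT)^{-1/2}\Gamma_j\Sigma^{-1/2}+o(T^{-1/2}),$$
where
$$\Gamma_j=\sqrt{h_j}\Big(\frac{\Xi_j}{\sqrt{\Delta_j}}-\frac1{s_{j-1}}\sum_{i<j}\sqrt{\Delta_i}\,\Xi_i\Big).$$
These are orthonormal combinations of the $\Xi_i$. In the limit, $\Gamma_1,\dots,\Gamma_m$ are thus independent standard Gaussian matrices, independent of $g$ and $g'$.

Rescale the gains by $k\mapsto\sqrt{T/\Lambda}\,\Sigma^{1/2}(k-k_0)^\top$. Denote the images of $k_j$, $\bar k_j$, $\hat k_j$ and $K(\theta)$ by $a_j$, $\bar a_j$, $\hat a_j$ and $-\zeta$. Let $F=\gamma^{-1}\Sigma^{1/2}L^\top P$, which satisfies $|F|=1$. Substituting in Algorithm 1 and using continuity, these variables converge in law to the solution of
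$$\begin{aligned}&\zeta=Fg,\qquad a_0=\bar a_0=0,\qquad\hat a_0=\sqrt\epsilon\,Fg'-\epsilon\zeta,\\&b_j=\operatorname{sat}_1\big(\kappa_j(\hat a_{j-1}-\bar a_{j-1})\big),\qquad a_j=\bar a_{j-1}+b_j,\qquad\bar a_j=\bar a_{j-1}+\frac{\Delta_j}{s_j}b_j,\\&\hat a_j=\hat a_{j-1}-h_j|b_j|^2\zeta-\sqrt{h_j}\,F\Gamma_jb_j,\end{aligned} \tag{C.3}$$
where $\operatorname{sat}_1$ is the projection onto the unit ball. The $a_j$ are bounded and $\zeta$ is bounded in $L^4$, so the second moments of $\zeta+a_j$ converge too.

**Part 3.** We apply the upper bound of Lemma 1(i), with weights $S((t-1)/T)$. The signs of $v_t$ are independent of the past, so $\mathbb Ew_t^2$ is the sum of $v_t^2$ and of the contribution of the gain error.

The two bursts cost at most $(1+\epsilon S(s_0))\gamma\sqrt T+o(\sqrt T)$, because their gain errors contribute $O(T^{2/3}T^{-2/5})$.

Let $t'$ be the first time of interval $j$. For $t$ in this interval, $x_t^0-L^{t-t'}x_{t'}^0$ is independent of $k_j$. By (C.1) and (C.2),
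$$\mathbb Ew_t^2=\mathbb E|k_j-K(\theta)|_\Sigma^2+O(T^{-1/2})\big(T^{-1/12}+|L^{t-t'}|\big).$$
After summation, the regret constant is at most
$$1+\epsilon S(s_0)+\sum_{j=0}^{m+1}\mathbb E|\zeta+a_j|^2\int_{s_{j-1}}^{s_j}S, \tag{C.4}$$
with the variables of (C.3).

If $k_0$ is kept forever after Step 1, the same computation gives $1+\mathbb E|\zeta|^2\int_0^\infty S=2$. This completes the proof of Proposition 1.

**Part 4.** We expand (C.4) as $\epsilon\to0$. Since $|F|=1$, the moments of $|Fg|$ are bounded independently of $F$ and $n$. Given $b_j$, the vector $F\Gamma_jb_j$ is distributed as $|b_j|Fg$. All the remainders below therefore depend only on the grid, the $\kappa_j$ and the order of the moment.

First remove the saturation from (C.3). Let $\iota_0=\hat a_0$ and $\iota_j=\hat a_j-\hat a_{j-1}$. Then $a_j=\sum_{i<j}c_{ji}\iota_i$ with deterministic coefficients $c_{ji}$, and $d_j=\hat a_j-\bar a_j$ satisfies
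$$d_j=(1-\kappa_j\Delta_j/s_j)\,d_{j-1}+\iota_j .$$

By induction, $\iota_j=\sqrt\epsilon\,\mu_j+O(\epsilon)$ and $d_j=\sqrt\epsilon\,\delta_j+O(\epsilon)$ in every $L^p$, where
$$\mu_0=\delta_0=Fg',\qquad\mu_j=-\sqrt{h_j}\,\kappa_jF\Gamma_j\delta_{j-1},\qquad\delta_j=(1-\kappa_j\Delta_j/s_j)\,\delta_{j-1}+\mu_j .$$
In particular, the saturation is active with probability $O(\epsilon^p)$ for every $p$. Removing it changes (C.4) by $O(\epsilon^2)$.

The $\mu_j$ are martingale differences, independent of $\zeta$. Set $\nu_j=\mathbb E|\mu_j|^2$ and $\phi_j=\mathbb E|\delta_j|^2$. Then $\nu_0=\phi_0=1$ and
$$\nu_j=h_j\kappa_j^2\phi_{j-1},\qquad\phi_j=(1-\kappa_j\Delta_j/s_j)^2\phi_{j-1}+\nu_j. \tag{C.5}$$
We have $\mathbb E\langle\zeta,\iota_0\rangle=-\epsilon$. For $j\ge1$, $\Gamma_j$ is centered and independent of $(\zeta,b_j)$, so
$$\mathbb E\langle\zeta,\iota_j\rangle=-h_j\mathbb E\big[|b_j|^2|\zeta|^2\big]=-\epsilon\nu_j+O(\epsilon^{3/2}).$$
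It follows that
$$\mathbb E|\zeta+a_j|^2=1+\epsilon\sum_{i<j}(c_{ji}^2-2c_{ji})\nu_i+O(\epsilon^{3/2}).$$
Finally, $a_j-\hat a_{j-1}=(\kappa_j-1)d_{j-1}$ shows that $\sum_{i<j}(c_{ji}-1)^2\nu_i=(\kappa_j-1)^2\phi_{j-1}$. Hence (C.4) equals
$$2+\epsilon\big(S(s_0)-\hat V\big)+O(\epsilon^{3/2}),\qquad\hat V=\sum_{j=1}^{m+1}\Big(\sum_{i<j}\nu_i-(\kappa_j-1)^2\phi_{j-1}\Big)\int_{s_{j-1}}^{s_j}S. \tag{C.6}$$

**Part 5.** Suppose that (c) fails, so that $V_\kappa(s)>S(s)$ for some $s$ and $\kappa$. By dominated convergence in (6), we may take $\kappa$ continuous. Choose $s_0=s$, $s_m$ beyond the support of $\kappa$, and $\kappa_j=\kappa(s_j)$.

As the mesh tends to zero, (C.5) is an Euler scheme for $\phi$ in (6) and for $\psi(\sigma)=1+\int_s^\sigma\kappa^2\phi$. Therefore
$$\hat V\to\int_s^\infty S\,\big(\psi-(\kappa-1)^2\phi\big)\,d\sigma. \tag{C.7}$$
Now $\psi-\phi$ vanishes at $s$ and has derivative $2\kappa\phi/\sigma$, while $\int_\sigma^\infty S=M(\sigma)-\sigma S(\sigma)$. By Fubini's theorem, the integral in (C.7) equals
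$$\int_s^\infty\Big(\frac{2\kappa\phi}\sigma(M-\sigma S)+S(2\kappa-\kappa^2)\phi\Big)d\sigma=V_\kappa(s).$$
This identity holds for every response profile.

Fix a grid with $\hat V>S(s)$, and then a small $\epsilon$. By (C.6), the regret constant is at most $2-\epsilon_0$ for some $\epsilon_0>0$. All these choices depend only on the law of $\tau$. ■

## D Remaining proofs

### D.1 Proof of (c)⇒(b)

For each integer $q\ge1$, let $\Omega_q=0$ on $[q,\infty)$. On $(0,q]$, solve backwards
$$-\Omega_q'(s)=\max_{0\le\kappa\le q}\Big(\frac{2\kappa\,(M(s)-\Omega_q(s))}{s}-\kappa^2\big(S(s)-\Omega_q(s)\big)\Big). \tag{D.1}$$
On compact subintervals, the right side is measurable in $s$, uniformly Lipschitz in $\Omega_q$, and bounded at $\Omega_q=0$. There is thus a unique locally absolutely continuous solution. It is nonnegative and nonincreasing, because $\kappa=0$ is allowed.

Let $\kappa_q(s)$ be a measurable maximizer in (D.1), extended by zero after $q$. With this choice, (D.1) is a linear equation whose solution is $V_{\kappa_q}$. So (c) gives $\Omega_q\le S$.

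By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $\Omega$ with $0\le\Omega\le S$. For any constant $\kappa\ge0$ and any $0<s<s'$, dominated convergence gives
$$\Omega(s)-\Omega(s')\ge\int_s^{s'}\Big(\frac{2\kappa(M-\Omega)}\sigma-\kappa^2(S-\Omega)\Big)d\sigma .$$
Differentiating, we get for almost every $s$, simultaneously for all rational $\kappa\ge0$,
$$-\Omega'-\frac{2\kappa(M-\Omega)}{s}+\kappa^2(S-\Omega)\ge0 .$$
This also holds for $\kappa<0$, since $M\ge S\ge\Omega$. Hence (7) holds, and the right-continuous version of $\Omega$ satisfies (b). ■

### D.2 Proof of Corollary 1

Take $\kappa=\mathbf 1_{[s,s']}$ in the expression (C.7) of $V_\kappa$. Since $\psi\ge1$ and $\psi\ge\phi$, we have $V_\kappa(s)\ge\int_s^{s'}S$. Letting $s'\to\infty$ in (c) gives (5).

Next, test (7) with the vector $(1,-2/s)$. This gives $-\Omega'\ge4(M-S)/s^2$. Since $M(s)-S(s)=\mathbb E[(1-\tau)\mathbf 1_{\tau\le s}]$, integration yields
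$$1\ge4\int_0^\infty\frac{M-S}{s^2}\,ds=4\big(\mathbb E[1/\tau]-1\big).$$
For an exponential $\tau$, $\mathbb E[1/\tau]$ is infinite. ■

### D.3 Proof of Corollary 2

*Two-point laws.* Let $\tau$ take the values $\underline\tau<1<\overline\tau$, and let $\pi=\mathbb P(\tau=\overline\tau)$. On $[\underline\tau,\overline\tau)$, we have $S=\pi$ and $M=\pi\overline\tau$. Define the increasing function
$$\Psi(x)=\int_0^x\frac{1-x'}{(\overline\tau-x')^2}\,dx'\quad\text{on }[0,1],\qquad\text{for which}\quad\Psi(1)=\log\frac{\overline\tau}{\overline\tau-1}-\frac1{\overline\tau}.$$
On $(\underline\tau,\overline\tau)$, for a nonincreasing $\Omega$ with values in $[0,\pi]$, condition (7) is equivalent to
$$-\frac{d}{ds}\Psi(\Omega/\pi)\ge\frac1{s^2}\qquad\text{almost everywhere}.$$
So (b) implies $\Psi(1)\ge1/\underline\tau-1/\overline\tau$, which is (8).

Conversely, assume (8). Set $\Omega=1$ before $\underline\tau$, $\Omega(s)=\pi\Psi^{-1}(1/s-1/\overline\tau)$ on $[\underline\tau,\overline\tau)$, and $\Omega=0$ afterwards. Then (b) holds, the matrix in (7) being zero outside $[\underline\tau,\overline\tau]$.

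*General laws.* Every mean-one law on $[\underline\tau,\overline\tau]$ is a mixture of the point mass at $1$ and of mean-one two-point laws on this interval (see the proof of Skorokhod's embedding theorem in [6]). The left side of (8) increases when the interval shrinks. Under (8), every component of the mixture thus satisfies (b), and hence (c). Since $V_\kappa(s)-S(s)$ is linear in the law of $\tau$, the mixture satisfies (c).

*The ratio.* Suppose that $\overline\tau/\underline\tau\le e/(e-1)$. Since $\underline\tau\le1$ and $x\mapsto(1-e^{-x})/x$ is decreasing,
$$\frac1{\overline\tau}\ge\frac{1-e^{-1}}{\underline\tau}\ge1-e^{-1/\underline\tau},$$
which is (8). For a ratio $\chi>e/(e-1)$, take the two-point law with $\overline\tau=\chi\underline\tau$ and let $\underline\tau\uparrow1$. The left side of (8) tends to $1/\chi+1/e<1$. ■
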